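\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sum}{\operatorname{sum}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\Bot}{\operatorname{bot}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{Classifying Neutral and Consistent Social Rankings without Coalitional Anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution turns a ranking of coalitions into a ranking of individuals. It is \emph{consistent} if judgments that agree on two disjoint families of coalitions survive every way of merging the families. We study consistency with no coalitional anonymity and no axiom prescribing who should win. Call a solution a \emph{cascade} if it applies, in lexicographic order, size-weighted versions of the sum rule, lex-cel and dual lex-cel. We prove that a solution on $n$ individuals is a cascade if and only if it extends to a transitive, neutral and consistent solution on at least $16n^2$ individuals. For a fixed population, every neutral and consistent solution agrees with a cascade on rankings that satisfy an explicit sparsity bound and use coalitions of size at most $n-2$; transitivity is assumed only if singletons are allowed. We also show that, on all but an exponentially small fraction of the complete linear rankings, a neutral and consistent solution decides each comparison by looking at five coalitions at most. In particular, for $n\ge10$, neither ceteris paribus majority nor the Borda solution can be extended from complete linear rankings in a neutral and consistent way.
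\end{abstract}

\section{Introduction}

Researchers are judged by papers written with others, and players by matches played with others. A \emph{social ranking solution} (SRS) formalizes such judgments: it receives a ranking of coalitions and returns a ranking of individuals. In practice only some coalitions are observed, often in separate batches, such as two seasons of a league. \emph{Consistency} \cite{SH24,SAM26} asks that if $x$ is at least as good as $y$ in each of two disjoint batches, then $x$ remains so when the batches are ranked together, and strictly so if one of the two judgments was strict.

Consistency has been used to characterize particular solutions, most notably the lexicographic excellence solution (lex-cel). It is then usually combined with \emph{coalitional anonymity}, which says that a player's teammates are irrelevant, and with axioms naming the winner in simple situations. This leaves open what consistency itself allows. For instance, a coach may want to give less credit for a victory won alongside a star, or to let many good results make up for one excellent result. Solutions in this spirit exist, such as ceteris paribus (CP) majority and the Borda solution, and they are known to be inconsistent. Could a better design achieve the same aims consistently?

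We answer by classification. Give each coalition a weight that depends only on its size. There are three simple ways to use such weights: add them up, compare them class by class from the top, or compare them class by class from the bottom. A \emph{cascade} applies finitely many of these tests, each breaking the ties left by its predecessors. Our results are as follows.

\begin{itemize}
\item An SRS on $n$ individuals is a cascade if and only if it is the restriction of a transitive, neutral and consistent SRS on a population of at least $16n^2$ individuals (Theorem~\ref{thm:char}). This is an exact characterization, valid on all coalitional rankings, partial or complete. The extension requirement expresses that the method should also be usable in a larger organization.
\item The characterization follows from a result for a fixed population (Theorem~\ref{thm:local}). Choose any $d$ coalition sizes not exceeding $n-2$. A neutral and consistent SRS agrees with a cascade on all rankings that use these sizes and contain at most an explicit fraction of the coalitions of each size other than one. For bounded team sizes and large $n$, this fraction is about $1/(16d)$. Transitivity is needed only if singletons are allowed.
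\item Complete rankings of a fixed population are not sparse, but they can be treated separately. Under neutrality and consistency alone, on almost all complete linear rankings, the comparison of two individuals is dictated by at most five of the $2^n-1$ coalitions (Theorem~\ref{thm:five}).
\end{itemize}

In the setting of Theorem~\ref{thm:char}, both of the coach's aims therefore fail. The number of teammates may matter, but their identities cannot. A test that looks at positions never lets results in one class compensate for a difference in the class that it examines first. We also show by examples that some restrictions are unavoidable: on a fixed population there are neutral and consistent solutions that are not cascades.

The paper proceeds as follows. Section~\ref{sec:srs} gives the model and defines cascades. Section~\ref{sec:con} recalls consistency. Section~\ref{sec:axioms} introduces the other axioms and proves two preliminary lemmas. Section~\ref{sec:main} contains the main results and discusses their hypotheses, and Section~\ref{sec:end} concludes.

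\subsection*{Related literature}

The social ranking problem goes back to Moretti and \"Ozt\"urk \cite{MO17}. Lex-cel and its dual are due to Bernardi, Lucchetti and Moretti \cite{BLM19}, the size-sensitive variant $L^{(1)}$ to Algaba et al.\ \cite{AMRS21}, and CP majority to Haret et al.\ \cite{HKMO18}.

The closest earlier result is that of Suzuki and Horita \cite{SH24}: lex-cel and its dual are the only solutions satisfying consistency, neutrality, weak coalitional anonymity and complete dominance. We drop the last two axioms. Our starting point is the paper of Suzuki, Aleandri and Moretti \cite{SAM26}, whose model we use. They characterize lex-cel, sign lex-cel and plurality by weakened forms of consistency, and ask how consistency relates to further solutions. Two rules that serve there only to separate axioms, split lex-cel and the sum rule with lex-cel tie-breaking, display the two ingredients of a cascade: size weights and successive tie-breaking. Suzuki, Moretti and Ruell\'e \cite{SMR26} characterize a Borda solution by another weakened form of consistency. Suzuki \cite{S26} treats several coalitional rankings at once, and observes that almost all characterizations of lex-cel rely on some form of coalitional anonymity. Our results concern full consistency, so they do not imply the theorems based on its weakenings.

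The model for our question is the theorem of Smith \cite{Smith73} and Young \cite{Young75} that consistent, anonymous and neutral voting rules are lexicographic compositions of scoring rules. As in that tradition, we obtain weights by linear separation. Here, however, a coalition cannot be replicated, and additivity on a finite set need not yield weights \cite{KPS59}. We use the Steinitz lemma \cite{GS80} to overcome this. The alternative between reading from the top and reading from the bottom recalls the leximin--leximax theorem of d'Aspremont and Gevers \cite{dAG77}. Our threshold functions adapt the familiar use of convex subgroups in the theory of ordered groups; see \cite{NR10} for a classification of a similar flavor.

\section{Social ranking solutions}\label{sec:srs}

Let $X$ be a set of $n\ge3$ individuals. A \emph{coalition} is a nonempty subset of $X$. A \emph{ranking} $\succsim$ is a weak order on a family $\cD(\succsim)$ of coalitions, possibly empty. We list its equivalence classes from best to worst as $\Sigma_1\succ\dots\succ\Sigma_l$. The ranking is \emph{linear} if each class has one element, and \emph{complete} if $\cD(\succsim)$ contains all coalitions.

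\begin{definition}
An \emph{SRS} $R$ on $X$ assigns to each ranking $\succsim$ a reflexive and complete relation $R_\succsim$ on $X$. Its \emph{verdict} $\rho_\succsim(x,y)$ is $1$, $0$ or $-1$ according as $R_\succsim$ ranks $x$ strictly above $y$, ties them, or ranks $y$ strictly above $x$.
\end{definition}

Throughout, $\sgn$ takes the values $-1,0,1$. When a pair of distinct individuals $x,y$ is being compared, an \emph{$x$-coalition} is one that contains $x$ but not $y$, and a \emph{$y$-coalition} is defined symmetrically. These are the \emph{separating} coalitions. For $1\le s\le n-1$, the number of possible $x$-coalitions of size $s$ is $\mu_s:=\binom{n-2}{s-1}$.

For a weight vector $\lambda\in\R^{n-1}$, put
\[
x^\lambda_k:=\sum_{S\in\Sigma_k,\ x\in S\ne X}\lambda_{|S|}.
\]
Weights may be zero or negative.

\begin{definition}
The \emph{elementary solutions} with weight $\lambda$ are the following.
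\begin{itemize}
\item The \emph{$\lambda$-sum rule} has verdict $\sgn\sum_k(x^\lambda_k-y^\lambda_k)$.
\item \emph{$\lambda$-lex-cel} has verdict $\sgn(x^\lambda_k-y^\lambda_k)$, where $k$ is the first index with $x^\lambda_k\ne y^\lambda_k$.
\item \emph{$\lambda$-dual lex-cel} has verdict $\sgn(y^\lambda_k-x^\lambda_k)$, where $k$ is the last index with $x^\lambda_k\ne y^\lambda_k$.
\end{itemize}
In the last two cases the verdict is $0$ if there is no such index.
\end{definition}

\begin{definition}
A \emph{cascade} is given by a finite list of elementary solutions, its \emph{stages}, each with its own weight. Its verdict is the first nonzero verdict of a stage, or $0$ if there is none.
\end{definition}

The weight $(1,\dots,1)$ gives the usual sum rule, lex-cel and dual lex-cel. Split lex-cel is $\lambda$-lex-cel with $\lambda_s=1/s$, and $L^{(1)}$ is $\lambda$-lex-cel with $\lambda_s=2^{-ns}$. The empty cascade ties everybody.

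\begin{example}
Let $X=\{1,2,3,4\}$ and $\succsim:\{\{1,3,4\},\{2\}\}\succ\{\{1,3\}\}\succ\{\{2,4\}\}$. The sum rule ties $1$ and $2$. Lex-cel prefers $1$ because of the second class, and dual lex-cel prefers $1$ because of the third. Split lex-cel prefers $2$, since $1>1/3$ in the first class. So does the cascade made of the sum rule followed by split lex-cel.
\end{example}

\section{Consistency}\label{sec:con}

Two rankings $\succsim_1,\succsim_2$ are \emph{disjoint} if their domains are disjoint. A \emph{sum} of them is any ranking of the union of the domains that restricts to $\succsim_1$ and to $\succsim_2$.

\begin{definition}[\cite{SH24,SAM26}]
An SRS satisfies \emph{consistency} (CON) if, for every sum $\succsim$ of disjoint rankings $\succsim_1,\succsim_2$ and all $x,y\in X$,
\[
\rho_\succsim(x,y)=\sgn\bigl(\rho_{\succsim_1}(x,y)+\rho_{\succsim_2}(x,y)\bigr)
\]
unless one of the two verdicts on the right is $1$ and the other is $-1$.
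\end{definition}

In the same spirit, we say that a function $\varphi$ with values in $\{-1,0,1\}$ is \emph{additive at} $(w,w')$ if either $\varphi(w)\varphi(w')=-1$ or $\varphi(w+w')=\sgn(\varphi(w)+\varphi(w'))$. In particular, adding a term of value $0$ then leaves the value unchanged.

\begin{proposition}\label{prop:casc}
Every cascade satisfies CON.
\end{proposition}

\begin{proof}
For a $\lambda$-sum rule, the total differences add. For $\lambda$-lex-cel, suppose that the two verdicts are not opposite. The first nonzero difference in the merged ranking is the first nonzero difference of one part, or the sum of those of both parts, so it has the required sign. The dual case is symmetric.

For a cascade, suppose that both verdicts are nonnegative. If both are zero, every stage ties on the sum. Otherwise, take the first stage that does not tie on both parts. All earlier stages tie on the sum. This stage has nonnegative verdicts on both parts, one of them positive, so it is positive on the sum. Nonpositive verdicts are handled by exchanging $x$ and $y$.
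\end{proof}

\section{Complementary axioms}\label{sec:axioms}

\begin{definition}
An SRS $R$ satisfies
\begin{itemize}
\item \emph{neutrality} (NT) if $\rho_{\succsim^\sigma}(\sigma(x),\sigma(y))=\rho_\succsim(x,y)$ for all $\succsim,x,y$ and every permutation $\sigma$ of $X$, where $\succsim^\sigma$ is obtained by applying $\sigma$ to all coalitions;
\item \emph{transitivity} (TR) if every $R_\succsim$ is transitive.
\end{itemize}
An SRS $R'$ on a finite set $Y\supseteq X$ \emph{extends} $R$ if, for every ranking $\succsim$ of subsets of $X$, the restriction of $R'_\succsim$ to $X$ is $R_\succsim$.
\end{definition}

A cascade compares vectors of individual scores lexicographically, so it satisfies NT and TR. It extends to a cascade on any $Y\supseteq X$ by giving weight zero to the new sizes.

For the rest of this section, $R$ is an SRS on $X$ satisfying NT and CON.

\subsection{Profiles}

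A \emph{profile} is a map $w:\Q\to\Z^{n-1}$ with finite support. Its arguments are \emph{positions}, and smaller positions are better. Given a ranking $\Sigma_1\succ\dots\succ\Sigma_l$ and a pair $(x,y)$, choose any positions $q_1<\dots<q_l$. Let $w(q_k)_s$ be the number of $x$-coalitions of size $s$ in $\Sigma_k$ minus the number of $y$-coalitions of size $s$ in $\Sigma_k$, and let $w$ vanish elsewhere. We call $w$ a profile \emph{of} the ranking.

The \emph{load} of a profile is the vector $\ell(w)$ with coordinates
\[
\ell_s(w):=\max\Bigl\{\sum_q w(q)_s^+,\ \sum_q w(q)_s^-\Bigr\},
\]
where $a^\pm=\max\{\pm a,0\}$. Inequalities and absolute values of vectors are taken coordinatewise. Clearly $\ell(-w)=\ell(w)$ and $\ell(w+w')\le\ell(w)+\ell(w')$. Put
\[
c_1=c_{n-1}:=1,\qquad c_s:=\mu_s-1\quad(2\le s\le n-2),\qquad m_s:=\binom{n-3}{s-1}.
\]
Then $m_s\le c_s$ for every $s$. A ranking is \emph{unsaturated} for $(x,y)$ if, for each $s$, it has at most $c_s$ $x$-coalitions and at most $c_s$ $y$-coalitions of size $s$. A pair of profiles $(w,w')$ is \emph{summable} if one of the following holds:
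\begin{enumerate}[label=(S\arabic*)]
\item $\ell(w)+\ell(w')\le c$;
\item $R$ satisfies TR, each of $\ell_1(w),\ell_1(w'),\ell_1(w+w')$ is at most $1$, and $\ell_s(w)+\ell_s(w')\le m_s$ for all $s\ge2$.
\end{enumerate}

\begin{lemma}\label{lem:profile}
There is a function $f$ from the profiles with $\ell(w)\le c$ to $\{-1,0,1\}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\succsim$ is unsaturated for $(x,y)$ and has profile $w$, then $\rho_\succsim(x,y)=f(w)$.
\item $f$ is odd, and invariant under increasing bijections of $\Q$.
\item $f$ is additive at every summable pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x,y$. Call a one-class ranking a \emph{null block} if it consists of one non-separating coalition, or of two coalitions $S\cup\{x\}$ and $T\cup\{y\}$ with $S,T\subseteq X\setminus\{x,y\}$ and $|S|=|T|$. A null block is preserved by a permutation exchanging $x$ and $y$; in the second case, the permutation also exchanges $S\setminus T$ with $T\setminus S$. By NT its verdict is $0$. By CON, inserting or deleting a null block anywhere does not change a verdict.

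Delete null blocks from an unsaturated ranking until none is left, and call the result \emph{reduced}. Two reduced rankings with the same profile have the same slots for $x$- and $y$-coalitions of each size, and differ only in how the slots are filled. For sizes $1$ and $n-1$ there is no choice. For every other size, some $x$-coalition and some $y$-coalition are unused. We can replace a used $S\cup\{x\}$ by an unused $S'\cup\{x\}$ of the same size without changing the verdict. To do so, take an unused $T\cup\{y\}$ of that size, insert the block $\{S'\cup\{x\},T\cup\{y\}\}$ in the class of $S\cup\{x\}$, and delete the block $\{S\cup\{x\},T\cup\{y\}\}$. The same works for $y$-coalitions. These replacements connect any two fillings: correct the slots one at a time, first freeing the desired coalition if it is used elsewhere.

Thus the verdict depends only on the profile, and by NT it does not depend on the pair. Every $w$ with $\ell(w)\le c$ is the profile of a reduced unsaturated ranking, so this defines $f$ and proves (a). Exchanging $x$ and $y$, or changing the choice of positions, gives (b).

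Under (S1), realize $w$ and $w'$ by disjoint reduced rankings and merge them according to positions. The merged ranking is unsaturated and has profile $w+w'$, so CON gives (c).

Under (S2), the first coordinates of $w$ and $w'$ have the forms $\alpha-\beta$ and $\alpha'-\beta'$, where each symbol is zero or a unit mass at one position. We may arrange that $\beta=\alpha'$ or $\beta'=\alpha$. This is clear if one of the differences vanishes; otherwise, the failure of both equalities would give $\ell_1(w+w')=2$. Exchanging $w$ and $w'$ if necessary, assume $\beta=\alpha'$.

Define nonnegative profiles $w^x,w^y,w^z$ with first coordinates $\alpha,\beta,\beta'$, and with the other coordinates given by
\[
w^x=w^++w'^+,\qquad w^y=w^-+w'^+,\qquad w^z=w^-+w'^-.
\]
Each has total mass at most $m_s$ in coordinate $s$. For distinct $x,y,z$, exactly $m_s$ coalitions of size $s$ meet $\{x,y,z\}$ in a prescribed single element. So there is a ranking in which every coalition contains exactly one of $x,y,z$, and in which $w^x,w^y,w^z$ count their coalitions by size and position. It is unsaturated for $(x,y)$, $(y,z)$ and $(x,z)$, with respective profiles $w$, $w'$ and $w+w'$. Now TR gives (c).
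\end{proof}

On a profile $w$, the three elementary solutions have verdicts
\[
\Sum_\lambda(w):=\sgn\sum_q\lambda\cdot w(q),\qquad \Top_\lambda(w),\qquad \Bot_\lambda(w):=\Top_\lambda(w^*).
\]
Here $\Top_\lambda(w)$ is the sign of the first nonzero $\lambda\cdot w(q)$, or $0$ if there is none, and $w^*(q):=-w(-q)$. We call these the \emph{elementary functions}.

The \emph{dual} $R^*$ of $R$ reverses the ranking of coalitions, applies $R$, and reverses the result. It inherits NT, CON and TR from $R$, and its function is $f^*(w)=f(w^*)$.

\subsection{Thresholds}

For $v\in\Z^{n-1}$, let $v[p]$ be the profile with value $v$ at $p$ and zero elsewhere. For an interval $J=[p,q]$ with $p<q$, put $v[J]=v[p,q]:=v[p]-v[q]$. Both profiles have load $|v|$, and $v[p,q]+v[q,r]=v[p,r]$. Since $v[p,q]^*=v[-q,-p]$, we have
\begin{equation}\label{eq:dual}
f^*(v[0,1])=f(v[0,1]),\qquad f^*(v[0,1]-v[1,2])=-f(v[0,1]-v[1,2]),
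\end{equation}
whenever these values are defined.

A vector $u\in\Z^{n-1}$ is a \emph{yardstick} if $u_1=u_{n-1}=0$, $6|u|\le c$, and
\[
f(u[0,1])\ge0,\qquad f(u[0,1]-u[1,2])\ge0.
\]
By \eqref{eq:dual}, the last condition can always be obtained by passing to the dual.

Fix a yardstick $u$. A pair is \emph{summable with reserve} if it satisfies (S1) or (S2) even after $5|u_s|$ is added to each $\ell_s(w)+\ell_s(w')$. Let $t\in\Q\cup\{-\infty\}$, and say that $[p,q]$ \emph{starts after} $t$ if $p>t$. For profiles with $\ell(w)+5|u|\le c$, define
\[
f_t(w):=\begin{cases}
1&\text{if } f(w-u[J])=1\text{ for every $J$ starting after $t$},\\
-1&\text{if } f(-w-u[J])=1\text{ for every $J$ starting after $t$},\\
0&\text{otherwise.}
\end{cases}
\]
Write $F:=f_{-\infty}$. Informally, $f_t$ ignores whatever can be offset by $u$ at positions after $t$.

\begin{lemma}\label{lem:threshold}
Each of the following holds.
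\begin{enumerate}[label=(\alph*)]
\item $f_t$ is well defined and odd. If $f_t(w)\ne0$, then $f(w)=f_t(w)$.
\item $f_t$ is additive at every pair that is summable with reserve.
\item $f_t(w)$ depends only on the sequence of nonzero values of $w$ and on the place of $t$ among their positions. If $t$ precedes them all, then $f_t(w)=F(w)$.
\item $f_0(u[0,1])=f(u[0,1])$. If this value is $0$, then $f_t=f$ for all $t$.
\item Let $(v[0,2],-v[1,2])$ be summable with reserve. If $f(u[0,1]\pm v[0,1])\ge0$ for both signs, then $F(v[J])=0$ for all $J$. If $f_0(v[0,1])=0$, then $f_t(v[J])=0$ for all $t$ and $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if $L$ starts strictly before $J$ and $J'$, then
\begin{equation}\label{eq:yard}
f(u[L]-u[J])\ge f(u[0,1]),\qquad f(u[L]-u[J]-u[J'])\ge0.
\end{equation}
For $p<a<p'<q'$, the identity
\[
u[p,a]-u[p',q']=(u[p,a]-u[a,q'])+u[a,p']
\]
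shows that $f(u[p,a]-u[p',q'])\ge f(u[0,1])$. Now let $L=[p,q]$, and choose $p<a<b<q$ with $b$ before both $J$ and $J'$. Then \eqref{eq:yard} follows from
\begin{align*}
u[L]-u[J]&=(u[p,b]-u[J])+u[b,q],\\
u[L]-u[J]-u[J']&=(u[p,a]-u[J])+(u[a,b]-u[J'])+u[b,q].
\end{align*}
In each of these sums, the loads add up to at most $5|u|$.

(a) If $f(w-u[J])=1$, adding $u[J]$ gives $f(w)=1$. So the first two cases of the definition exclude each other, and (a) follows.

Next we describe the zeros of $f_t$. If $f_t(w)=0$, there are $J,J'$ starting after $t$ with $f(u[J]-w)\ge0$ and $f(u[J']+w)\ge0$. By \eqref{eq:yard}, every $L$ starting after $t$ and before both of them satisfies
\begin{equation}\label{eq:zero}
f(u[L]-w)\ge0\quad\text{and}\quad f(u[L]+w)\ge0.
\end{equation}
Conversely, \eqref{eq:zero} for one $L$ starting after $t$ implies $f_t(w)=0$.

(b) Suppose $f_t(w)=f_t(w')=0$. Let $J$ and $J'$ satisfy \eqref{eq:zero} for $w$ and $w'$ respectively, and let $L$ start after $t$ and before both. Then
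\[
u[L]\pm(w+w')=(u[J]\pm w)+(u[J']\pm w')+(u[L]-u[J]-u[J'])
\]
shows that $f_t(w+w')=0$. Suppose instead that $f_t(w)=1$ and $f_t(w')\ge0$. By (a) or \eqref{eq:zero}, some $J'$ starting after $t$ has $f(w'+u[J'])\ge0$. Given any $J$ starting after $t$, choose $L$ as before. Then
\[
w+w'-u[J]=(w-u[L])+(w'+u[J'])+(u[L]-u[J]-u[J'])
\]
has value $1$, so $f_t(w+w')=1$. The reserve covers the five copies of $u$ in these sums. The other cases follow by symmetry and oddness.

(c) The first statement follows from the invariance of $f$. If $t$ precedes the support of $w$, any interval can be moved to start after $t$ by an increasing bijection that fixes this support. This gives the second statement.

(d) If $f(u[0,1])=1$, use \eqref{eq:yard}. If $f(u[0,1])=0$, adding $\pm u[J]$ never changes the value of $f$.

(e) The first statement follows from \eqref{eq:zero} and (c). For the second, let $f_0(v[0,1])=0$. Then \eqref{eq:zero} holds for $w=v[0,1]$ and some $L$ inside $(0,1)$. By invariance, it holds for every $w=v[p,q]$ and every $L$ inside $(p,q)$. Hence $f_t(v[p,q])=0$ whenever $t<q$. For arbitrary $t$, choose $r>\max\{t,q\}$ and apply (b) to $v[p,q]=v[p,r]-v[q,r]$.
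\end{proof}

\section{Main results}\label{sec:main}

We begin with a fixed population. Two classical facts will be used.

\begin{itemize}
\item \emph{The Steinitz lemma} \cite{GS80}. In a real normed space of dimension $k$, a finite list of vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $k$.
\item \emph{Motzkin's transposition theorem} \cite[Section~7.8]{Sch86}. Let $V_+,V_0$ be finite sets of rational vectors. Either some $\lambda$ has $\lambda\cdot v>0$ on $V_+$ and $\lambda\cdot v\ge0$ on $V_0$, or zero is a nonnegative rational combination of $V_+\cup V_0$ with a positive coefficient on some element of $V_+$.
\end{itemize}

\begin{theorem}\label{thm:local}
Let $R$ be an SRS on $X$ satisfying NT and CON. Let $K\subseteq\{1,\dots,n-2\}$ have $d\ge1$ elements. If $1\in K$, assume also TR. Then there is a cascade with at most $2d$ stages that has the same verdict as $R$ for every pair $(x,y)$ and every ranking such that
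\begin{enumerate}[label=(\roman*)]
\item every separating coalition has its size in $K$;
\item for each $s\in K\setminus\{1\}$, the number of $x$-coalitions of size $s$ and the number of $y$-coalitions of size $s$ are both at most
\[
b_s:=\frac1{16d}\binom{n-3}{s-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Regard $\R^K$ as a coordinate subspace of $\R^{n-1}$. Call a profile \emph{admissible} if its values lie in $\Z^K$ and $\ell_1(w)\le1$. For vectors and profiles, put
\[
\|v\|:=\max_{s\in K\setminus\{1\}}\frac{|v_s|}{b_s},\qquad
\|w\|:=\max_{s\in K\setminus\{1\}}\frac{\ell_s(w)}{b_s},
\]
where an empty maximum is $0$. If $w,w',w+w'$ are admissible and $\|w\|+\|w'\|\le16d$, then $(w,w')$ is summable. This uses (S1) if $1\notin K$ and (S2) if $1\in K$.

A ranking satisfying (i) and (ii) is unsaturated, and its profile is admissible with $\|w\|\le1$. For subspaces $W\subseteq U\subseteq\R^K$, let $\cH(U,W)$ be the set of admissible profiles with $\|w\|\le1$, all values in $U$, and total $\sum_qw(q)$ in $W$.

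\medskip\noindent
\textbf{Claim.} \emph{Suppose that $f$ is not identically zero on $\cH(U,W)$. Then there is an elementary function $g$ such that $f(w)=g(w)$ for all $w\in\cH(U,W)$ with $g(w)\ne0$. Moreover, its weight $\lambda$ does not vanish on $W$ if $g=\Sum_\lambda$, and does not vanish on $U$ otherwise.}
\medskip

The claim implies the theorem. Start from $U=W=\R^K$, and take $g$ as the next stage. The profiles left tied by $g$ form $\cH(U,W\cap\lambda^\perp)$ if $g$ is a sum, and $\cH(U\cap\lambda^\perp,W\cap\lambda^\perp)$ otherwise. Each stage lowers $\dim U+\dim W$. After at most $2d$ stages, $f$ therefore vanishes on the remaining profiles.

We now prove the claim, writing $\cH=\cH(U,W)$.

\medskip\noindent
\textit{\textbf{Step 1: obtaining weights.}}
Let
\[
A:=\{v\in U\cap\Z^K: |v_1|\le1,\ \|v\|\le1\}.
\]
Let $B$ be the smallest set that contains $v+v'$ in each of the following two situations:
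\begin{enumerate}[label=(B\arabic*)]
\item $v,v'\in A$ and $v_1+v'_1=0$;
\item $v,v'\in B$ and $\|v+v'\|\le2d$.
\end{enumerate}
Both sets are finite, symmetric, and contain $0$. Every $v\in B$ has $v_1=0$ and $\|v\|\le2d$. Every $v\in A$ with $v_1=0$ lies in $B$.

Call $h:A\cup B\to\{-1,0,1\}$ \emph{regular} if it is odd and additive at all pairs as in (B1) and (B2). We show that for every regular $h$ there is $\lambda$ with
\begin{equation}\label{eq:lin}
h(v)=\sgn(\lambda\cdot v)\qquad\text{for all }v\in A.
\end{equation}
Apply Motzkin's theorem to the vectors of $A$ with $h=1$ and those with $h=0$. The second set is symmetric, so the first alternative gives \eqref{eq:lin}. The second alternative gives a list of vectors of $A$, with repetitions, that has sum zero, on which $h\ge0$, and on which $h=1$ at least once. Pair each vector having first coordinate $1$ with one having first coordinate $-1$, and replace each pair by its sum. The new list has the same three properties and consists of vectors of $B$ with norm at most $2$. By the Steinitz lemma, it can be ordered so that all partial sums have norm at most $2d$. These partial sums lie in $B$. Additivity along the list yields $h(0)=1$, contradicting oddness.

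\medskip\noindent
\textit{\textbf{Step 2: choosing a yardstick.}}
The relation $f((v-v')[0,1])\ge0$ is complete on $B$. It is transitive by Lemma~\ref{lem:profile}(c). Let $u$ be a greatest element. Then $f(u[0,1])\ge0$, and $f(u[0,1]\pm v[0,1])\ge0$ for all $v\in B$.

The set $\cH$ is invariant under $w\mapsto w^*$, and the claim for $f^*$ is equivalent to the claim for $f$. By \eqref{eq:dual}, we may thus assume that $u$ is a yardstick. Since $5\|u\|\le10d$, every $f_t$ is additive at $(w,w')$ whenever $w,w',w+w'$ are admissible and $\|w\|+\|w'\|\le6d$. In all additions below, $\|w\|+\|w'\|$ is at most $4d+2\le6d$. Lemma~\ref{lem:threshold}(e) gives
\begin{equation}\label{eq:Bnull}
F(v[J])=0\qquad\text{for all }v\in B\text{ and all }J.
\end{equation}

\medskip\noindent
\textit{\textbf{Step 3: decomposing a profile.}}
Write $w\in\cH$ as $\sum_{k=1}^lv^k[q_k]$ with $q_1<\dots<q_l$, and choose $q_{l+1}=r>q_l$. Put $\tau^k:=v^1+\dots+v^k$ and $\tau:=\tau^l$. Then $\tau^k\in A$, $\tau\in A\cap W$, and
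\begin{equation}\label{eq:dec}
w=\sum_{k=1}^l\tau^k[q_k,q_{k+1}]+\tau[r].
\end{equation}
The first $j$ terms add up to $\sum_{k\le j}v^k[q_k]-\tau^j[q_{j+1}]$. In each coordinate, the last term of this expression raises the smaller of the positive and negative masses to the level of the larger. So the load of this initial sum is at most $\ell(w)$. Hence additivity applies to \eqref{eq:dec} term by term.

\medskip\noindent
\textit{\textbf{Step 4: finding the next stage.}} There are three cases.

\smallskip\noindent
\emph{Case 1: $F(v[0,1])=0$ for all $v\in A$, and $F(v[0])\ne0$ for some $v\in A\cap W$.}

The function $h(v):=F(v[0])$ is regular. Take $\lambda$ from \eqref{eq:lin}; it does not vanish on $W$. By \eqref{eq:dec}, $F(w)=h(\tau)=\Sum_\lambda(w)$ on $\cH$. By Lemma~\ref{lem:threshold}(a), $g=\Sum_\lambda$ is as required.

\smallskip\noindent
\emph{Case 2: $F(v[0,1])=0$ for all $v\in A$, and $F(v[0])=0$ for all $v\in A\cap W$.}

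By \eqref{eq:dec}, $F$ vanishes on $\cH$, whereas $f$ does not. Lemma~\ref{lem:threshold}(d) then gives $f_0(u[0,1])=1$. The function $h(v):=f_0(v[0,1])$ is regular. If it vanished on $A$, it would vanish on $B$ by the definition of $B$, contrary to $h(u)=1$. So the weight $\lambda$ from \eqref{eq:lin} does not vanish on $U$.

Let $w\in\cH$ have $\Top_\lambda(w)\ne0$, and let $k$ be the first index with $\lambda\cdot v^k\ne0$. Evaluate the terms of \eqref{eq:dec} by $f_t$ with $t=q_k$.
\begin{itemize}
\item For $j<k$ we have $h(\tau^j)=0$, so the $j$-th term has value $0$ by Lemma~\ref{lem:threshold}(e).
\item The $k$-th term has value $h(\tau^k)=\sgn(\lambda\cdot v^k)$.
\item Every later term, including $\tau[r]$, is supported after $t$. Its value is therefore its $F$-value, which is $0$.
\end{itemize}
Thus $f_t(w)=\Top_\lambda(w)$, and $g=\Top_\lambda$ is as required.

\smallskip\noindent
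\emph{Case 3: $F(a[0,1])\ne0$ for some $a\in A$.}

Replacing $a$ by $-a$ if necessary, assume $F(a[0,1])=1$. By \eqref{eq:Bnull}, $a_1=\pm1$, so this case arises only if $1\in K$. For $v\in A$, put
\[
\varepsilon(v):=a_1v_1,\qquad \bar v:=v-\varepsilon(v)a\in B.
\]
By \eqref{eq:Bnull}, $F(v[J])=\varepsilon(v)$.

For $v\in B$, define $F^\pm(v):=F(v[r]\pm a[p,q])$. This does not depend on $r$, by \eqref{eq:Bnull}, and hence not on $p<q$, by invariance. We have $F^-(-v)=-F^+(v)$ and $F^+(0)=1$. Let $v,v',v+v'\in B$. The identity $a[0,1]+a[1,2]=a[0,2]$ shows that $F^+$ and $F^-$ are both additive at $(v,v')$. The identities
\begin{align*}
(v[3]-a[0,1])+(v'[3]+a[0,2])&=(v+v')[3]+a[1,2],\\
(v[3]-a[0,2])+(v'[3]+a[0,1])&=(v+v')[3]-a[1,2]
\end{align*}
show that
\begin{equation}\label{eq:mixed}
F^-(v)\ge0\text{ and }F^+(v')=1\quad\Longrightarrow\quad F^+(v+v')=F^-(v+v')=1.
\end{equation}
Apply \eqref{eq:mixed} with $v'=0$ to both $v$ and $-v$. It follows that $(F^-(v),F^+(v))$ is one of $(1,1)$, $(-1,1)$ and $(-1,-1)$. Define $h(v)$ to be $1$, $0$ and $-1$ in these respective cases. Then $h$ is odd on $B$. It is additive at the pairs (B2): use the additivity of $F^\pm$ if both values are $0$, and \eqref{eq:mixed} with oddness otherwise.

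For $v\in A$ with $v_1\ne0$, define $h(v):=F(v[0])$. This is nonzero, since otherwise $F(v[0,1])=0\ne\varepsilon(v)$. Suppose that $v,v'\in A$ have $v_1=-v'_1\ne0$ and $h(v)=h(v')=1$. For $p\ne q$, the profile
\[
v[p]+v'[q]=(v+v')[q]+\varepsilon(v)(a[p]-a[q])+(\bar v[p]-\bar v[q])
\]
has $F$-value $1$, and its last term has value $0$. Taking $p<q$ and then $p>q$ gives $h(v+v')=1$. The pairs (B1) with $v_1=v'_1=0$ are among the pairs (B2). Hence $h$ is regular. Take $\lambda$ from \eqref{eq:lin}.

Let $w\in\cH$, and put $\bar w:=\sum_k\overline{\tau^k}[q_k,q_{k+1}]$. The indices $k$ with $\varepsilon(\tau^k)\ne0$ are consecutive, and $\varepsilon(\tau^k)$ takes a single value $\varepsilon$ on them. So every initial sum of $\bar w$ has norm at most $2$, and \eqref{eq:Bnull} gives $F(\bar w)=0$. Therefore $F(w)=F(w-\bar w)$. There are three possibilities for the first coordinate of $w$.
\begin{itemize}
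\item It is zero everywhere. Then $w-\bar w=\tau[r]$ with $\tau\in B$. If $h(\tau)=1$, then $F(w)=1$, because $\tau[r]=(\tau[r]-a[0,1])+a[0,1]$. Likewise, $h(\tau)=-1$ gives $F(w)=-1$.
\item It is nonzero at exactly one position $p$. Then $w-\bar w=\varepsilon a[p,r]+\tau[r]=\tau[p]-\bar\tau[p,r]$, so $F(w)=h(\tau)\ne0$.
\item It is nonzero at two positions $p<q$. Then $w-\bar w=\varepsilon a[p,q]+\tau[r]$ with $\tau\in B$. So $F(w)=h(\tau)$ if $h(\tau)\ne0$, and $F(w)=\varepsilon$ if $h(\tau)=0$.
\end{itemize}
In every case, $h(\tau)\ne0$ implies $F(w)=h(\tau)$. If $\lambda$ does not vanish on $W$, we can therefore take $g=\Sum_\lambda$.

If $\lambda$ vanishes on $W$, then $h(\tau)=0$ for all $w\in\cH$. The second possibility cannot occur, and in the third, $F(w)=\varepsilon=a_1w(p)_1$. Thus $g=\Top_{\lambda'}$ with $\lambda'=(a_1,0,\dots,0)$ is as required, since $\lambda'\cdot a=1$. This proves the claim.
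\end{proof}

We can now characterize cascades on their whole domain.

\begin{theorem}\label{thm:char}
For an SRS $R$ on a set $X$ of $n\ge3$ individuals, the following are equivalent:
\begin{enumerate}
\item $R$ is a cascade;
\item for every finite $Y\supseteq X$, $R$ extends to an SRS on $Y$ satisfying TR, NT and CON;
\item for some finite $Y\supseteq X$ with $|Y|\ge16n^2$, $R$ extends to an SRS on $Y$ satisfying TR, NT and CON.
\end{enumerate}
In that case, $2(n-1)$ stages suffice.
\end{theorem}

\begin{proof}
We saw $1\Rightarrow2$ in Proposition~\ref{prop:casc} and Section~\ref{sec:axioms}, and $2\Rightarrow3$ is immediate.

Assume 3, and put $N=|Y|$. Apply Theorem~\ref{thm:local} to the extension with $K=\{1,\dots,n-1\}$. For $2\le s\le n-1$,
\[
\binom{N-3}{s-1}\Big/\binom{n-2}{s-1}\ \ge\ \frac{N-3}{n-2}\ \ge\ 16(n-1).
\]
So every ranking of subsets of $X$ satisfies (i) and (ii) for every pair in $X$. The resulting cascade has at most $2(n-1)$ stages, and its restriction to $X$ is $R$.
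\end{proof}

The characterization explains the prominence of lex-cel and its dual without assuming coalitional anonymity. Say that an SRS satisfies \emph{pairwise dominance} if it strictly prefers $x$ to $y$ at every two-coalition ranking that puts an $x$-coalition strictly above a $y$-coalition.

\begin{corollary}\label{cor:six}
Let $R$ satisfy the conditions of Theorem~\ref{thm:char} and pairwise dominance. Then, on all linear rankings, $R$ coincides with one of six solutions: lex-cel or dual lex-cel, used alone, after the sum rule, or after the inverse of the sum rule.
\end{corollary}

\begin{proof}
Discard the stages with zero weight. Sum rules tie an $x$-coalition against a $y$-coalition of the same size, so some stage is not a sum rule. Consider the first such stage.

Every earlier stage has constant weight. Otherwise, the first one with nonconstant weight would prefer $y$ when a lighter $x$-coalition is ranked above a heavier $y$-coalition. Together, the earlier stages thus act as the sum rule or its inverse, if there are any. They tie on all rankings in the definition of pairwise dominance.

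The stage under consideration has no negative weight, as two coalitions of equal size show. It has no zero weight either. To see this, pair a coalition of weight zero with one of positive weight, placing the former on top for lex-cel and at the bottom for dual lex-cel; the owner of the lower coalition then wins. With positive weights, this stage agrees with lex-cel or its dual on linear rankings. It ties there only if no coalition is separating, and then all later stages tie as well.
\end{proof}

On complete linear rankings, all sum rules tie. A cascade there either ties everybody, or decides each comparison by a single coalition: the best, or the worst, separating coalition whose size lies in a fixed set. Our last theorem shows that nearly the same holds with neither an extension nor transitivity.

For a pair $(x,y)$, call $\{x\}$, $\{y\}$, $X\setminus\{x\}$ and $X\setminus\{y\}$ the \emph{extreme} coalitions. A complete linear ranking is \emph{mixed} for $(x,y)$ if, for each $s\in\{2,\dots,n-2\}$, the separating coalitions of size $s$ include
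\begin{itemize}
\item seven pairs, no two sharing a coalition, each with an $x$-coalition above a $y$-coalition, and
\item seven pairs, no two sharing a coalition, each with a $y$-coalition above an $x$-coalition.
\end{itemize}
The two collections may overlap.

\begin{theorem}\label{thm:five}
Let $n\ge10$, and let $R$ be an SRS on $X$ satisfying NT and CON. Then there are a set $K\subseteq\{2,\dots,n-2\}$ and a choice of ``best'' or ``worst'' with the following property. For a pair $(x,y)$, call the best (respectively, worst) separating coalition with size in $K$ the \emph{pivot}; there is no pivot if $K$ is empty. On complete linear rankings that are mixed for $(x,y)$, the verdict of $R$ depends only on
\begin{enumerate}[label=(\roman*)]
\item the relative order of the pivot and the four extreme coalitions, and
\item the size of the pivot and which of $x,y$ it contains.
\end{enumerate}
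All but a fraction $O(n^{16}4^{-n})$ of the complete linear rankings are mixed for every pair.
\end{theorem}

\begin{proof}
Call $2,\dots,n-2$ the \emph{middle} sizes, and let $e_s$ be the $s$-th unit vector. For middle $s$ we have $c_s\ge7$. Among the vectors $\pm e_s$ with $s$ middle, choose $u$ greatest for the weak order $f((v-v')[0,1])\ge0$. Comparing $u$ with $-u$ gives $f(u[0,1])\ge0$. Passing to the dual exchanges ``best'' and ``worst'' and preserves mixedness, so we may assume that $u$ is a yardstick. By Lemma~\ref{lem:threshold}(e), $F(e_s[J])=0$ for all middle $s$ and all $J$. Put
\[
h(s):=f_0(e_s[0,1]),\qquad K:=\{s\text{ middle}:h(s)\ne0\},
\]
and choose ``best''. If $K$ is empty, Lemma~\ref{lem:threshold}(d) gives $f_t=f$, and hence $f(e_s[J])=0$ for all middle $s$.

Take a complete linear ranking that is mixed for $(x,y)$, and assign positions to its coalitions. Let $\zeta$ be the profile of the four extreme coalitions. If $K$ is nonempty, let $t$ be the position of the pivot and $s^\circ$ its size. Let $\eta=1$ if the pivot contains $x$, and $\eta=-1$ otherwise. Define
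\[
\pi:=\begin{cases}
f(\zeta)&\text{if }K=\emptyset,\\
f_t(\zeta)&\text{if }K\ne\emptyset\text{ and }f_t(\zeta)\ne0,\\
\eta\,h(s^\circ)&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:threshold}(c), $\pi$ depends only on (i) and (ii). We show that the verdict is $\pi$.

A ranking of one $x$-coalition and one $y$-coalition of middle size $s$ has verdict $f(e_s[0,1])$ or its negative, according to their order. Since our ranking is mixed, we can remove from each middle size six such pairs that avoid the pivot and each have verdict $0$ or $\pi$. This includes the case $\pi=0$, in which $K$ is empty and all these verdicts are $0$. By CON, it suffices to show that the remaining ranking has verdict $\pi$.

The remaining ranking is unsaturated. Match its $x$- and $y$-coalitions of each middle size arbitrarily. This writes its profile $w$ as $\zeta$ plus $\mu_s-6=c_s-5$ terms of the form $\pm e_s[J]$ for each middle $s$. All successive sums are summable with reserve. If $K$ is empty, then $f(w)=f(\zeta)=\pi$.

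Suppose that $K$ is nonempty. Terms with $s\notin K$ have value $0$ at every threshold, by Lemma~\ref{lem:threshold}(e). The term containing the pivot is $\eta e_{s^\circ}[t,q]$ for some $q$, and its $f_t$-value is $\eta h(s^\circ)$. All other terms with $s\in K$ start after $t$, so their $f_t$-value is $0$. If $f_t(\zeta)=0$, it follows that $f_t(w)=\pi$. If $f_t(\zeta)\ne0$, take $t'<t$ so close to $t$ that no coalition has its position in $[t',t)$. Then $f_{t'}(\zeta)=f_t(\zeta)$, and every other term has $f_{t'}$-value $0$, so $f_{t'}(w)=\pi$. In both cases $\pi\ne0$, and Lemma~\ref{lem:threshold}(a) gives $f(w)=\pi$.

It remains to count the rankings that are not mixed. Fix an ordered pair $(x,y)$ and a middle size $s$, and put $\mu=\mu_s\ge n-2$. In a uniformly random complete linear ranking, the separating coalitions of size $s$ form a uniformly random word with $\mu$ letters $x$ and $\mu$ letters $y$. Suppose that there are no seven pairs with $x$ above $y$. Then deleting the first six letters $x$ and the last six letters $y$ leaves every $y$ before every $x$. At most $(2\mu)^{12}$ of the $\binom{2\mu}{\mu}\ge4^\mu/(2\mu+1)$ words have this form. Their proportion is $O(n^{13}4^{-n})$, and a union bound over $x,y,s$ completes the proof.
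\end{proof}

On complete linear rankings, CP majority \cite{HKMO18} compares $x$ and $y$ by a majority vote among the comparisons of $S\cup\{x\}$ with $S\cup\{y\}$, for $S\subseteq X\setminus\{x,y\}$. The Borda solution \cite{SMR26} gives each coalition one point for every coalition below it, and gives each individual the points of their coalitions. Both are known to violate CON. Theorem~\ref{thm:five} shows that changing them on other rankings cannot repair this.

\begin{corollary}
For $n\ge10$, no SRS satisfying NT and CON agrees with CP majority on all complete linear rankings. The same holds for the Borda solution.
\end{corollary}

\begin{proof}
Fix $x,y$, and arrange the pairs $\{S\cup\{x\},S\cup\{y\}\}$ as consecutive blocks in a fixed order, followed by the non-separating coalitions. Each middle size has at least eight blocks. Matching members of successive blocks of the same size shows that the ranking is mixed, however the blocks are ordered internally.

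The pivot and the extreme coalitions lie in at most three fixed blocks. Once these blocks are ordered internally, Theorem~\ref{thm:five} fixes the verdict of a given neutral and consistent SRS. In contrast, both CP majority and Borda prefer $x$ if the $x$-coalition comes first in every other block, and prefer $y$ if the $y$-coalition does.
\end{proof}

\subsection{Independence of the axioms}

Neither NT nor CON can be dropped from Theorem~\ref{thm:char}. On every population, lex-cel with ties broken by a fixed order satisfies TR and CON but not NT, and plurality satisfies TR and NT but not CON \cite{SAM26}. The next proposition, proved in the Appendix, deals with the other hypotheses.

\begin{proposition}\label{prop:indep}
Each of the following holds.
\begin{enumerate}
\item For $n\ge3$, some SRS on $X$ satisfies TR, NT and CON but is not a cascade. Thus the extension in Theorem~\ref{thm:char} cannot be omitted.
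\item For $n\ge4$, some SRS on $X$ extends to an SRS satisfying NT and CON on every finite $Y\supseteq X$, but violates TR. Thus TR cannot be omitted from Theorem~\ref{thm:char}.
\item For $n\ge5$, some SRS on $X$ satisfies NT and CON but agrees with no cascade on the rankings of two-person coalitions. Thus condition (ii) cannot be omitted from Theorem~\ref{thm:local}.
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec:end}

For methods that can be extended to a sufficiently large population, our characterization reads
\[
\text{TR}+\text{NT}+\text{CON}\quad\Longleftrightarrow\quad\text{cascade}.
\]
The designer of such a method chooses the size weights, the tests and their order, and has no other freedom. Independence of the teammates' identities is a consequence of the axioms. This gives a reason to study the weakened consistencies of \cite{SAM26,SMR26}: a transitive and neutral method that is usable in large populations must give up full consistency if it is to weigh teammates or trade positions against each other.

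We have not classified the neutral and consistent solutions on the entire domain of a fixed population. Proposition~\ref{prop:indep} shows that such a classification would have to include further rules, which exploit the extreme coalitions or the exhaustion of the coalitions of some size. It also remains open whether the factor $1/d$ in Theorem~\ref{thm:local} is necessary, and whether fewer than quadratically many individuals suffice in Theorem~\ref{thm:char}.

\appendix
\section{Independence of the axioms}

\begin{proof}[\bf Proof of Proposition \ref{prop:indep}]
\textbf{On 1.} Write $x^c=X\setminus\{x\}$. Compare individuals lexicographically by the following five criteria:
\begin{enumerate}[label=(\alph*)]
\item $\{x\}$ belongs to the domain;
\item $x^c$ does not belong to the domain;
\item both belong to the domain and $\{x\}\succ x^c$;
\item $\{x\}$ is ranked higher, if present;
\item $x^c$ is ranked lower, if present.
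\end{enumerate}
This SRS satisfies TR and NT, and its verdict on $(x,y)$ depends only on the extreme coalitions.

To check CON, take two disjoint rankings whose verdicts are not opposite. Criteria (a) and (b) are sum rules. If either is decisive in one of the parts, the argument of Proposition~\ref{prop:casc} applies. Otherwise, each of the pairs $\{\{x\},\{y\}\}$ and $\{x^c,y^c\}$ is absent or lies within one part. If one part has no extreme coalition, it ties, and the sum has the verdict of the other part. In the remaining case, one part holds the singletons and the other holds their complements. By symmetry, assume $\{x\}\succsim\{y\}$ and $y^c\succsim x^c$. In the sum, $\{y\}\succ y^c$ then implies $\{x\}\succ x^c$, and the two conditions are equivalent if both pairs are tied. So (c), (d) and (e) all weakly favor $x$, and one does so strictly exactly when one of the parts does. This proves CON.

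Now consider
\begin{align*}
\succsim_1&:\ x^c\succ\{x\}\succ\{y\}\succ y^c,\\
\succsim_2&:\ x^c\succ y^c\succ\{x\}\succ\{y\},\\
\succsim_3&:\ \{x\}\succ\{y\}\succ x^c\succ y^c.
\end{align*}
Our SRS prefers $y$ at $\succsim_1$, and prefers $x$ at $\succsim_2$ and $\succsim_3$. Every sum rule ties on all three rankings, and so does every stage with $\lambda_1=\lambda_{n-1}=0$. Any other stage ties on none of them. If it is a $\lambda$-lex-cel, it has the same verdict at $\succsim_1$ and $\succsim_2$. If it is a $\lambda$-dual lex-cel, it has the same verdict at $\succsim_1$ and $\succsim_3$. Hence our SRS is not a cascade.

\smallskip
\textbf{On 2.} If exactly one of $\{x\},\{y\}$ is in the domain, let its member win. Otherwise, let the verdict be $\sgn(\Delta+\delta)$. Here $\Delta$ is the number of two-person $x$-coalitions minus the number of two-person $y$-coalitions. The term $\delta$ is $1$ if $\{x\}\succ\{y\}$, is $-1$ if $\{y\}\succ\{x\}$, and is $0$ otherwise. This definition is neutral and does not depend on the population.

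If the two singletons lie in different parts of a sum, the parts have opposite verdicts. If exactly one singleton is present, it decides both its own part and the sum. In all other cases $\Delta+\delta$ adds over the parts. So CON holds. However, at
\[
\{1\}\succ\{2\}\succ\{3\}\succ\{2,3\}\succ\{3,4\},
\]
individual $1$ ties with $2$, and $2$ ties with $3$, while $3$ beats $1$.

\smallskip
\textbf{On 3.} Put $\mu=n-2\ge3$. Start with the cascade consisting of the $e_2$-sum rule followed by $e_2$-lex-cel. Reverse its verdict whenever all $2\mu$ separating two-person coalitions are present and strictly ordered in the pattern $x\,y^\mu x^{\mu-1}$, or in the same pattern with $x$ and $y$ exchanged. The result satisfies NT.

Consider a sum of two rankings. If all separating two-person coalitions lie in one part, CON is immediate. Otherwise, both parts keep their original verdicts, so we only need to consider a sum with the pattern $x\,y^\mu x^{\mu-1}$. If the parts have unequal numbers of letters $x$ and $y$, the sum rule gives them opposite verdicts. If the numbers are equal, the part containing the first letter prefers $x$. The other part has the form $y^kx^k$ with $k\ge1$ and prefers $y$. In both cases CON imposes no condition.

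Finally, our SRS prefers $x$ at the pattern $xyyx$ and prefers $y$ at $x\,y^\mu x^{\mu-1}$. Both patterns have equally many letters $x$ and $y$, and they have the same first and last letters. Every cascade therefore gives them the same verdict.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMRS21} E.~Algaba, S.~Moretti, E.~R\'emila and P.~Solal. Lexicographic solutions for coalitional rankings. \emph{Social Choice and Welfare} 57, 2021.

\bibitem{dAG77} C.~d'Aspremont and L.~Gevers. Equity and the informational basis of collective choice. \emph{Review of Economic Studies} 44, 1977.

\bibitem{BLM19} G.~Bernardi, R.~Lucchetti and S.~Moretti. Ranking objects from a preference relation over their subsets. \emph{Social Choice and Welfare} 52, 2019.

\bibitem{GS80} V.~S.~Grinberg and S.~V.~Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications} 14, 1980.

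\bibitem{HKMO18} A.~Haret, H.~Khani, S.~Moretti and M.~\"Ozt\"urk. Ceteris paribus majority for social ranking. In \emph{Proceedings of IJCAI}, 2018.

\bibitem{KPS59} C.~H.~Kraft, J.~W.~Pratt and A.~Seidenberg. Intuitive probability on finite sets. \emph{Annals of Mathematical Statistics} 30, 1959.

\bibitem{MO17} S.~Moretti and M.~\"Ozt\"urk. Some axiomatic and algorithmic perspectives on the social ranking problem. In \emph{Algorithmic Decision Theory}, 2017.

\bibitem{NR10} A.~Navas and C.~Rivas. Describing all bi-orderings on Thompson's group $F$. \emph{Groups, Geometry, and Dynamics} 4, 2010.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Smith73} J.~H.~Smith. Aggregation of preferences with variable electorate. \emph{Econometrica} 41, 1973.

\bibitem{S26} T.~Suzuki. Aggregating rankings of coalitions to rank individuals. arXiv:2611.19021, 2026.

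\bibitem{SAM26} T.~Suzuki, M.~Aleandri and S.~Moretti. Consistencies in social ranking. arXiv:2603.17578, 2026.

\bibitem{SH24} T.~Suzuki and M.~Horita. Consistent social ranking solutions. \emph{Social Choice and Welfare} 62, 2024.

\bibitem{SMR26} T.~Suzuki, S.~Moretti and R.~Ruell\'e. Consistency, unanimity, and the Borda rule in social ranking. arXiv:2605.18228, 2026.

\bibitem{Young75} H.~P.~Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28, 1975.

\end{thebibliography}

\end{document}
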